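\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,array}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Vid}{V_{\mathrm{div}}}
\newcommand{\Vc}{V_{\mathrm{cen}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Infinitely Divisible Noise Is Asymptotically Optimal\\ for Private Summation with Few Honest Parties}
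\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ parties want to release the sum of their inputs with differential privacy, and that only an unknown set of $h$ of them can be relied on not to collude. The standard solution adds shares of an infinitely divisible noise inside one secure sum. We prove a converse for information-theoretic privacy. Fix a bounded input domain in $\R^d$, and let $h\to\infty$ with $h/n\to0$. Then the least mean squared error (MSE) of \emph{any} protocol, with any amount of interaction over private channels, is $(1+o(1))\,n/h$ times the least variance of a private infinitely divisible noise. This holds for pure privacy. It also holds for approximate, R\'enyi, concentrated and Gaussian privacy, when a public coin may select the noise distribution. The proof extracts the noise from the protocol using Shapley values.

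For pure privacy we also treat every fixed honest fraction below $1/2$, as $n\to\infty$. If a trusted curator's optimal noise is unique, then $n/h$ times its variance is attainable if and only if that noise is infinitely divisible. In particular, no protocol for real summation reaches $n/h$ times the MSE of the staircase mechanism, for any $\eps>0$. For large $\eps$ and a vanishing honest fraction, the extra factor lies between $1.05$ and $1.25$. For certain $d$-dimensional sums with $\eps=\Theta(d\log d)$, the extra factor is unbounded in $d$ even when $49\%$ of the parties are honest.
\end{abstract}

\section{Introduction}

Differential privacy (DP) limits what an observer can learn about any one record.

\begin{definition}[\cite{DMNS06,DKMMN06}]
A randomized map $M$ on $\cX^n$ is $(\eps,\delta)$-DP if $\Pr[M(x)\in E]\le e^\eps\Pr[M(x')\in E]+\delta$ for every event $E$ and all $x,x'$ that differ in one coordinate. The case $\delta=0$ is called pure DP, or $\eps$-DP.
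\end{definition}

We study the release of a sum $x_1+\dots+x_n$, where $x_i\in\cX\subseteq\R^d$. A trusted curator would add noise to the sum. Write $\Vc$ for the least variance of a noise that makes this private. For real inputs and pure DP, the best noise is the staircase distribution \cite{GV16}.

Without a curator, party $i$ holds $x_i$, and privacy must survive when the analyst and up to $n-h$ parties pool what they have seen. If $h>n/2$, the parties can emulate a curator by secure computation \cite{BGW88}. They can also do so under cryptographic assumptions. We consider the remaining case, in which the honest parties are a minority and the coalition is computationally unbounded.

The usual tool here is an \emph{infinitely divisible} distribution $\mu$, one that is the $k$-fold convolution of some $\mu_{/k}$ for every $k$. Each party adds a sample of $\mu_{/h}$ to its input, and a secure sum reveals only the total. Any $h$ parties supply a full copy of $\mu$. This gives MSE $(n/h)\Vid$, where $\Vid$ is the least variance of a private infinitely divisible noise. Harrison and Manurangsi \cite{HM25} showed that $\Vid=O(\Vc)$ for scalar sums under pure DP with $\eps\ge1$, and asked how close the constants can get for real inputs.

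That question concerns one kind of protocol. The parties could also correlate their noise, adapt it to their data, elect committees, or interact for many rounds. Is infinite divisibility a requirement of the problem, or only of the usual solution? We show that it is a requirement of the problem when the honest fraction is small.

\subsection{Related work}

Generating noise from shares goes back to \cite{DKMMN06}. Infinitely divisible distributions used for this purpose include the Laplace and discrete Laplace \cite{GX17,BBGN20}, the Skellam \cite{AKL21}, the Arete \cite{PS22}, and the generalized and multi-scale discrete Laplace \cite{HM25}.

Lower bounds for general protocols have mostly come from the local model \cite{BNO08,CSS12} or the two-party model \cite{MMPRTV10}. The closest result for our setting is due to Ghazi, Kumar, Manurangsi and Wang \cite{GKMW24}. Their bounds for robust trust graphs, applied to the complete graph and to inputs in $\{0,\dots,\Delta\}$, give MSE at most $2\Delta^2n/(h\eps^2)$ and, for $\eps=O(1)$, at least $\Omega(\Delta^2n/h)$. The lower bound merges disjoint honest sets into single parties. A merged party can use any noise it likes, so such a reduction cannot distinguish $\Vid$ from $\Vc$.

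Exact results are known in other settings. Kairouz, Oh and Viswanath \cite{KOV14} proved that randomized response is optimal when each party holds a bit and $h=1$. Vithana et al.\ \cite{VCCJ24} optimize over correlated Gaussian noise. Pathegama et al.\ \cite{PACZ26} show that correlated noise approaches the curator's error when the adversary is the server. Our main theorem is similar in spirit to the zero-one law of Chor and Kushilevitz \cite{CK91}, by which the only Boolean functions that can be computed with perfect privacy against a majority are parities of local functions.

We borrow several ideas. The noise that we extract is built from Shapley values \cite{Sha53}, in Owen's form \cite{Owe72}. The damping of high-degree terms by conditioning is the ``variance drop'' used for independent summands in \cite{ABBN04,KYBM14}. Section~\ref{sec:rigid} uses Lov\'asz's spectral bound for Kneser graphs \cite{Lov79}, in the biased form of \cite{Fri08}, and a Stein-type identity for infinitely divisible laws (see \cite{AH19}). Section~\ref{sec:vector} uses theorems of Kleitman \cite{Kle66} and of Friedgut and Regev \cite{FR18}.

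\subsection{Our contributions}

Let $\OPT(n,h)$ be the least worst-case MSE of any protocol. Table~\ref{tab:summary} lists our results. The domain and the privacy parameters stay fixed as $n$ and $h$ grow.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|m{0.33\linewidth}|m{0.13\linewidth}|m{0.30\linewidth}|m{0.12\linewidth}|}
\hline
Domain and privacy & Limit of $h/n$ & $\liminf\,(h/n)\OPT(n,h)$ & Reference\\ \hline
Any bounded domain, any notion from Section~\ref{sec:prelim} & $0$ & exactly $\Vid$ & Theorem~\ref{thm:main}\\ \hline
Pure DP, unique optimal noise $\nu$ & in $(0,1/2)$ & $\ge\Vc$, with equality iff $\nu$ is infinitely divisible & Theorem~\ref{thm:rigid}\\ \hline
$[0,1]$, pure DP, any $\eps>0$ & in $[0,1/2)$ & $>\Vc$ & Theorem~\ref{thm:real}\\ \hline
$[0,1]$, pure DP, large $\eps$ & $0$ & between $1.05\,\Vc$ and $1.25\,\Vc$ & Theorem~\ref{thm:real}\\ \hline
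$\{0,\dots,d\}^d$, pure DP, a particular $\eps=\Theta(d\log d)$ & $0$ & $\Omega(\log d)\cdot\Vc$ & Theorem~\ref{thm:vector}\\ \hline
The same & in $(0,1/2)$ & $\omega(1)\cdot\Vc$ as $d\to\infty$ & Theorem~\ref{thm:vector}\\ \hline
\end{tabular}
\caption{The optimal error over all information-theoretic protocols, as $h\to\infty$.}
\label{tab:summary}
\end{table}

Sections~\ref{sec:coalition} and~\ref{sec:main} prove the main result:
\[
\frac hn\,\OPT(n,h)\longrightarrow\Vid\qquad\text{as }h\to\infty\text{ and }h/n\to0 .
\]
The noise that we obtain matches the whole error matrix of the protocols, so the result also covers weighted and per-coordinate MSE. For notions other than pure DP, the definition of $\Vid$ lets a public coin choose the noise distribution. To our knowledge, the optimal leading constant over all protocols was not previously known in this regime. We do not obtain a rate of convergence.

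Section~\ref{sec:rigid} shows that infinite divisibility already matters when the honest parties are only just a minority. Section~\ref{sec:real} applies both theorems to real summation. It shows that part of the constant-factor gap left in \cite{HM25} cannot be closed by any noise or any protocol. Section~\ref{sec:vector} shows that in high dimension the gap is not bounded by a constant.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\cX\subseteq\R^d$ is a fixed nonempty bounded Borel set and $[n]=\{1,\dots,n\}$. We use $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

\paragraph{Distributions.}
We write $\hat\mu$ for the characteristic function of $\mu$, and $\Var(\mu)=\tr\Cov(\mu)$. Distributions on $\R^d$ carry the weak topology. It is metrized by the bounded Lipschitz distance, which is at most the Wasserstein distance $W_2$.

We use the following standard facts \cite{Sat99}. The infinitely divisible distributions are closed under shifts, convolutions and weak limits. They include the Gaussian, compound Poisson and compound geometric distributions. Their characteristic functions have no zeros. If $\mu$ is infinitely divisible and centered, with finite variance, then
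\begin{equation}\label{eq:lk}
\hat\mu(t)=e^{\psi(t)}\quad\text{with}\quad|\psi(t)|\le\tfrac12\,t^\top\Cov(\mu)\,t .
\end{equation}

\paragraph{Privacy notions.}
A \emph{privacy notion} is a family of compact convex sets $T\subseteq\R^2$. A \emph{test} is a pair of measurable functions $(\alpha,\beta)$ that takes values in one of these sets. Distributions $Q,Q'$ are \emph{close} if $\E_Q\alpha+\E_{Q'}\beta\le0$ for every test.

The segment $\{(s,-e^\eps s-\delta):0\le s\le1\}$ gives $(\eps,\delta)$-DP, and a family of such segments gives Gaussian DP. A bound $c$ on an $f$-divergence is given by the polygons whose vertices $(a,b-c)$ satisfy $at+b\le f(t)$ for all $t\ge0$. This covers R\'enyi and zero-concentrated DP.

By convexity, closeness is preserved by randomized post-processing. On a metric space it suffices to check continuous tests: approximate a test in $L^1(Q+Q')$ by a continuous map, then project onto $T$.

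\paragraph{Noise.}
A \emph{noise} is a random distribution $\mu$ on $\R^d$, which we think of as chosen by a public coin. Let $Y$ have conditional law $\mu$ given $\mu$. The noise is \emph{private} if the laws of $(\mu,a+Y)$ and $(\mu,b+Y)$ are close for all $a,b\in\cX$. Centering $\mu$ preserves privacy. Define
\[
\Vc=\inf\{\E\Var(\mu):\mu\text{ private}\},\qquad
\Vid=\inf\{\E\Var(\mu):\mu\text{ private and a.s.\ infinitely divisible}\}.
\]
For pure DP the coin plays no role. Call a fixed distribution $\nu$ \emph{$\eps$-DP} if $\nu(E)\le e^\eps\nu(E+s)$ for all Borel $E$ and all $s\in\cX-\cX$.

\begin{lemma}\label{lem:coin}
If a noise $\mu$ is private under $\eps$-DP, then $\mu$ is almost surely an $\eps$-DP distribution.
\end{lemma}
\begin{proof}
Fix $a,b\in\cX$ and a continuous compactly supported $g:\R^d\to[0,1]$. Let $B$ be the set of $\nu$ with $\int g(a+y)\,d\nu>e^\eps\int g(b+y)\,d\nu$. Testing with $\one_B(\mu)g(\cdot)$ shows that $\Pr[\mu\in B]=0$. Apply this to countable dense sets of $a$, $b$ and $g$.
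\end{proof}

\paragraph{Protocols.}
The participants are $n$ parties with inputs $x_i\in\cX$ and an analyst with no input. They have independent private coins and pairwise private channels. There may be countably many rounds. A message is an element of a standard Borel space, such as a real vector. It is a measurable function of the sender's \emph{view}, meaning its input, its coins and the messages it has received. The analyst outputs an estimate $\widehat S$ of $S=\sum_ix_i$.

\begin{definition}
A protocol is \emph{$h$-private} if the following holds for every $H\subseteq[n]$ with $|H|\ge h$. For any two input vectors that differ in a single coordinate $i\in H$, the two laws of the joint view of the analyst and the parties outside $H$ are close. We let $\OPT(n,h)$ be the infimum of $\sup_x\E|\widehat S-S|^2$ over $h$-private protocols.
\end{definition}

The coalition follows the protocol, which only makes our lower bounds stronger. The next statement is the standard upper bound. We implement it with real-valued messages.

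\begin{proposition}\label{prop:upper}
Let $\mu$ be a private, centered, infinitely divisible noise. There is an unbiased $h$-private protocol with error covariance $(n/h)\E\Cov(\mu)$ on every input. Hence $\OPT(n,h)\le(n/h)\Vid$.
\end{proposition}
\begin{proof}
The analyst draws $\mu$ and announces it, and party $i$ draws $Y_i\sim\mu_{/h}$. The map $\iota(z)=(z,\sqrt2z)$ is an injective homomorphism from $\R^d$ to $(\R/\Z)^{2d}$. Party $i$ splits $\iota(x_i+Y_i)$ into $n$ uniformly random additive shares and sends one to each party. Each party sends the total of the shares it received to the analyst, who recovers $\widehat S=\sum_i(x_i+Y_i)$.

\emph{(Privacy)} The coalition's view can be simulated from $\mu$, its own inputs and $\sum_{i\in H}(x_i+Y_i)$. Since $|H|\ge h$, this is a post-processing of $(\mu,x_i+Y)$ for any $i\in H$.

\emph{(Accuracy)} Given $\mu$, the $Y_i$ are independent and centered, with covariance $\Cov(\mu)/h$.
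\end{proof}

\begin{remark}
The same sharing implements a secure sum exactly. It therefore also implements a shuffler over a finite alphabet, whose output is a sum of histograms. So our lower bounds apply to protocols that call these primitives any number of times.
\end{remark}

\paragraph{Biased Fourier analysis.}
A random set $A\subseteq[n]$ is \emph{$p$-biased} if it contains each element independently with probability $p$. We write $\Av$ for an average over random sets with everything else held fixed. Every $F:2^{[n]}\to\R^d$ has an orthonormal expansion \cite{OD14}
\[
F(A)=\sum_{J\subseteq[n]}\widehat F(J)\chi^p_J(A),\qquad\chi_J^p(A)=\prod_{i\in J}\frac{\one_{i\in A}-p}{\sqrt{p(1-p)}} .
\]
The terms with $|J|=k$ form the \emph{degree-$k$ part}. Put $D_iF(A)=F(A\cup\{i\})-F(A\setminus\{i\})$ and $\partial_iF(p)=\Av D_iF(A)$. The degree-one part equals $\sum_i\partial_iF(p)(\one_{i\in A}-p)$.

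\begin{lemma}\label{lem:fourier}
Let the pairs $(\one_{i\in A},\one_{i\in B})$ be i.i.d., with means $p,q\in(0,1)$ and correlation $\rho$. Then
\begin{align}
\Av[F(A)\mid B]&=\sum_J\rho^{|J|}\widehat F(J)\chi_J^q(B),\label{eq:damp}\\
\sum_i\Av\big|\Av[D_iF(A)\mid B]-\partial_iF(p)\big|^2&\le\frac{\sup_{k\ge2}k\rho^{2(k-1)}}{p(1-p)}\sum_{|J|\ge2}|\widehat F(J)|^2 .\label{eq:deriv}
\end{align}
\end{lemma}
\begin{proof}
We have $\Av[\chi^p_{\{i\}}(A)\mid B]=\rho\chi^q_{\{i\}}(B)$, and independence gives \eqref{eq:damp}. For \eqref{eq:deriv}, apply \eqref{eq:damp} and Parseval's identity to $D_iF=(p(1-p))^{-1/2}\sum_{J\ni i}\widehat F(J)\chi^p_{J\setminus\{i\}}$.
\end{proof}

\section{What a coalition can estimate}\label{sec:coalition}

Fix a countable dense set $\cX_0\subseteq\cX$ and a distribution $P$ on $\cX_0$ that gives every point positive mass. From now on the inputs are i.i.d.\ from $P$. An \emph{execution} is an outcome of all inputs and coins. The \emph{error matrix} of a protocol $\Pi$ is $\Sigma_\Pi=\E(\widehat S-S)(\widehat S-S)^\top$. Its trace is at most the worst-case MSE.

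For $A\subseteq[n]$, let $\cF_A$ be the $\sigma$-field generated by the views of the analyst and the parties \emph{outside} $A$. It shrinks as $A$ grows. Put
\[
S_A=\sum_{i\in A}x_i,\qquad Z_A=\E[S_A\mid\cF_A]-S_A,\qquad R^2=\E|Z_{[n]}|^2 .
\]
So $Z_A$ is the error that everyone else makes when estimating the sum of $A$. The conditional mean is the best estimator, so $\E Z_{[n]}Z_{[n]}^\top\preceq\Sigma_\Pi$.

The next lemma is the usual rectangle property of communication (see, e.g., \cite{AC93}). It is where we use the absence of a trusted dealer and of cryptographic assumptions.

\begin{lemma}\label{lem:cut}
If $A\cap H=\emptyset$, then the conditional law of $S_A$ given $\cF_A$ is $\cF_H$-measurable, and so is $Z_A$.
\end{lemma}
\begin{proof}
Let $\omega$ collect the inputs and coins of $A$, and let $\omega'$ collect those of all other participants. They are independent. List the messages between the two sides in order as $M_1,M_2,\dots$. Each is a function of the earlier ones and of just one of $\omega,\omega'$. By induction, $\omega$ and $\omega'$ are independent given $M_1,\dots,M_k$. By martingale convergence they are independent given the whole list $M$. Since $\cF_A=\sigma(\omega',M)$, the conditional law of $S_A$ given $\cF_A$ is a function of $M$. The members of $A$ together know $M$ and $S_A$, and they all lie outside $H$.
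\end{proof}

Call a random vector $U$ an \emph{error for $H$} if $S_H+U$ is $\cF_H$-measurable. This says that $U$ is the error of some estimate of $S_H$ that the coalition can compute. Averages of errors for $H$, with fixed weights, are errors for $H$.

\begin{lemma}\label{lem:increments}
Let $A\cap H=\emptyset$ and $U=Z_{A\cup H}-Z_A$. Then $U$ is an error for $H$, and $\E UZ_A^\top=0$. In particular $\E|Z_A|^2=\E\langle Z_A,Z_{[n]}\rangle\le R^2$ for every $A$.
\end{lemma}
\begin{proof}
We have $S_H+U=\E[S_{A\cup H}\mid\cF_{A\cup H}]-\E[S_A\mid\cF_A]$, which is $\cF_H$-measurable by Lemma~\ref{lem:cut}. The same formula shows that $U$ is $\cF_A$-measurable, while $\E[Z_A\mid\cF_A]=0$. For the last claim take $H=[n]\setminus A$.
\end{proof}

Every error for a large honest set is almost private when used as additive noise.

\begin{lemma}\label{lem:transfer}
Let the protocol be $h$-private and $|H|\ge h$. Let $U$ be an error for $H$, and let $\lambda$ be $\cF_H$-measurable. For every test $(\alpha,\beta)$ and all $a,b\in\cX_0$,
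\[
\E\,\alpha(\lambda,a+U)+\E\,\beta(\lambda,b+U)\le\frac{\|\alpha\|_\infty}{\sqrt{hP(a)}}+\frac{\|\beta\|_\infty}{\sqrt{hP(b)}} .
\]
\end{lemma}
\begin{proof}
Write $U=y-S_H$, where $y$ and $\lambda$ are functions of the coalition's view. Let $I$ be uniform in $H$, and let $\E^a$ refer to the experiment in which $x_I$ is replaced by $a$. Both $a+U$ under $\E^a$ and $b+U$ under $\E^b$ equal $y-S_{H\setminus\{I\}}$. Condition on $I$ and on the other inputs. Privacy then gives
\[
\E^a\alpha(\lambda,a+U)+\E^b\beta(\lambda,b+U)\le0 .
\]
Under $\E^a$ the input vector has density $N_a/(|H|P(a))$ with respect to $P^n$, where $N_a$ counts the inputs in $H$ that equal $a$. This density has mean one and variance at most $1/(hP(a))$. So replacing $\E^a$ by $\E$ costs at most $\|\alpha\|_\infty/\sqrt{hP(a)}$, and likewise for $b$.
\end{proof}

We will pass to the limit as follows. All objects in the next lemma depend on the index of the sequence, which we suppress.

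\begin{lemma}\label{lem:limit}
Consider a sequence of $h$-private protocols with $h\to\infty$. Let $H$ be a random set, independent of the execution, with $\Pr[|H|<h]\to0$. For each $H$, let $U_H$ be an error for $H$ and let $\mu_H$ be an $\cF_H$-measurable distribution. Let $\mu$ be a noise and $Y$ a sample from it, such that $\E|Y|^2$ stays bounded and
\[
\E|Y-U_H|^2+\E W_2(\mu,\mu_H)^2\to0 .
\]
Then a subsequence of $(\mu,Y)$ converges in law to some $(\mu_*,Y_*)$, where $\mu_*$ is a private noise and $Y_*$ is a sample from it. Along this subsequence, $\E\langle v,Y_*\rangle^2\le\liminf\E\langle v,Y\rangle^2$ for all $v$.
\end{lemma}
\begin{proof}
The sets $\{\nu:\int|y|^2d\nu\le C\}$ are weakly compact, so Markov's inequality gives tightness. For bounded continuous $F$ and $g$, the identity $\E F(\mu)g(Y)=\E F(\mu)\int g\,d\mu$ passes to the limit. So $Y_*$ is a sample from $\mu_*$. The moment bound is Fatou's lemma.

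The pairs $(\mu_H,U_H)$ have the same limit. Average Lemma~\ref{lem:transfer} over $H$ and let $h\to\infty$. This gives $\E\alpha(\mu_*,a+Y_*)+\E\beta(\mu_*,b+Y_*)\le0$ for all continuous tests and all $a,b\in\cX_0$. By continuity it holds for all $a,b\in\cX$.
\end{proof}

\section{From protocols to infinitely divisible noise}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $\cX$ and a privacy notion, and let $h\to\infty$ with $h/n\to0$. If the error matrices of a sequence of $h$-private protocols satisfy $(h/n)\Sigma_\Pi\to\Sigma$, then there is a private infinitely divisible noise $\mu_*$ with $\E\Cov(\mu_*)\preceq\Sigma$. Consequently,
\[
\frac hn\,\OPT(n,h)\to\Vid .
\]
\end{theorem}

The idea is to regard $A\mapsto Z_A$ as a cooperative game. The Shapley value of a block $H$, its average marginal contribution, is an error for $H$ and is therefore almost private. When $H$ is a small random block, this value is nearly a sum of individual values over $i\in H$. For a fixed execution, such a sum is nearly compound Poisson, and its parameters are nearly known to the coalition. The following statement makes this precise. It does not use privacy, and its constant is independent of $n$ and $d$.

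\begin{proposition}\label{prop:extract}
Let $\Pi$ be any protocol with $\tr\Sigma_\Pi<\infty$. Let $m\ge3$, and let $H$ be $(1/m)$-biased and independent of the execution. There are errors $U_H$ for $H$, $\cF_H$-measurable distributions $\mu_H$, a centered infinitely divisible noise $\mu$, and a sample $Y$ from $\mu$, such that
\[
\E\Cov(\mu)\preceq\frac{\Sigma_\Pi}{m-1},\qquad
\E|Y-U_H|^2+\E W_2(\mu,\mu_H)^2\le O\!\left(\frac{\log^2m}{m^2}\right)\tr\Sigma_\Pi .
\]
\end{proposition}

\begin{proof}
Put $q=1/m$ and $p_j=j/m$. Give the parties i.i.d.\ uniform labels in $[m]$. Let $H_j$ be the set of parties with label $j$, and let $A_j=H_1\cup\dots\cup H_j$, with $A_0=\emptyset$. Then $H_j$ is $q$-biased and $A_j$ is $p_j$-biased. Define
\[
U_H=\frac1m\sum_{j=1}^m\Av\big[Z_{A_j}-Z_{A_{j-1}}\ \big|\ H_j=H\big].
\]
By Lemma~\ref{lem:increments}, $U_H$ is an error for $H$. By Jensen's inequality and the orthogonality in that lemma,
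\begin{equation}\label{eq:telescope}
\E U_HU_H^\top\preceq\frac1m\sum_{j=1}^m\E\big(Z_{A_j}Z_{A_j}^\top-Z_{A_{j-1}}Z_{A_{j-1}}^\top\big)\preceq\frac{\Sigma_\Pi}m .
\end{equation}

\emph{(Linearity)} Regrouping the terms gives
\[
U_H=\frac{Z_{[n]}}m+\frac1m\sum_{j=1}^{m-1}\Big(\Av[Z_{A_j}\mid H_j=H]-\Av[Z_{A_j}\mid H_{j+1}=H]\Big).
\]
The conditional mean of $\one_{i\in A_j}-p_j$ is $\frac{1-p_j}{1-q}(\one_{i\in H}-q)$ given $H_j=H$. It is $\frac{-p_j}{1-q}(\one_{i\in H}-q)$ given $H_l=H$, for any $l>j$. The corresponding squared correlations are
\begin{equation}\label{eq:rho}
\frac{m-j}{(m-1)j}\le\frac1j\qquad\text{and}\qquad\rho_j^2:=\frac{j}{(m-1)(m-j)}\le\frac1{m-j}.
\end{equation}
So the degree-zero part of $H\mapsto U_H$ is $Z_{[n]}/m$, and its degree-one part is
\[
L_H=\sum_i\xi_i(\one_{i\in H}-q),\qquad\xi_i=\frac1{m-1}\sum_{j=1}^{m-1}\partial_iZ(p_j).
\]
By \eqref{eq:damp}, each conditional average shrinks the norm of the parts of degree at least two by the squared correlation or more. Since $\E|Z_{A_j}|^2\le R^2$,
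\begin{equation}\label{eq:linear}
\big(\E|U_H-L_H|^2\big)^{1/2}\le\frac Rm+\frac Rm\sum_{j=1}^{m-1}\Big(\frac1j+\frac1{m-j}\Big)=O\Big(\frac{R\log m}m\Big).
\end{equation}

\emph{(The noise)} Let $N_i$ be i.i.d.\ Poisson with mean $q$, independent of the execution. Since $1-e^{-q}\le q$, we can couple $N_i$ with $\one_{i\in H}$, independently for each $i$, so that $N_i\ge1$ implies $i\in H$. Then $N_i-\one_{i\in H}$ has mean zero and variance $q^2$. Put
\[
Y=\sum_i\xi_i(N_i-q),
\]
and let $\mu$ be the law of $Y$ given the execution. It is centered and infinitely divisible. By Parseval's identity,
\[
(1-q)\Cov(\mu)=q(1-q)\sum_i\xi_i\xi_i^\top=\Av L_HL_H^\top\preceq\Av U_HU_H^\top .
\]
With \eqref{eq:telescope}, this proves the first claim. It also gives
\begin{equation}\label{eq:poisson}
\E|Y-L_H|^2=q^2\,\E\sum_i|\xi_i|^2\le\frac{\tr\Sigma_\Pi}{m(m-1)} .
\end{equation}

\emph{(The coalition's estimate of $\mu$)} Define
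\[
\xi_i^H=\frac1{m-1}\sum_{j=1}^{m-2}\Av[D_iZ(A_j)\mid H_m=H].
\]
For $i\notin H$ this involves only sets disjoint from $H$, so it is $\cF_H$-measurable by Lemma~\ref{lem:cut}. Let $\mu_H$ be the law of $\sum_{i\notin H}\xi_i^H(N_i'-q)$, where the $N'_i$ are fresh Poisson variables with mean $q$. Using the same Poisson variables for both laws,
\begin{equation}\label{eq:label}
W_2(\mu,\mu_H)^2\le q\sum_{i\in H}|\xi_i|^2+q\sum_i|\xi_i-\xi_i^H|^2 .
\end{equation}
The expectation of the first term is the quantity in \eqref{eq:poisson}.

For the second term, let $j\le m-2$. Then $\rho_j^2\le1/2$ by \eqref{eq:rho}, so $k\rho_j^{2(k-1)}\le2\rho_j^2$ for all $k\ge2$. Now \eqref{eq:deriv} gives
\[
\E\sum_i\big|\Av[D_iZ(A_j)\mid H_m=H]-\partial_iZ(p_j)\big|^2\le\frac{2\rho_j^2R^2}{p_j(1-p_j)}\le\frac{4mR^2}{(m-j)^2}.
\]
The omitted index $j=m-1$ obeys the same bound, since $\E\sum_i|\partial_iZ(p_j)|^2\le R^2/(p_j(1-p_j))\le4mR^2$ by Parseval's identity. By the triangle inequality,
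\[
\Big(q\,\E\sum_i|\xi_i-\xi_i^H|^2\Big)^{1/2}\le\frac{2R}{m-1}\sum_{j=1}^{m-1}\frac1{m-j}=O\Big(\frac{R\log m}m\Big).
\]
Together with \eqref{eq:linear}, \eqref{eq:poisson} and \eqref{eq:label}, this proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:extract} with $m=\lfloor n/(h+h^{2/3})\rfloor$. Then $m\to\infty$ and $mh/n\to1$. Chebyshev's inequality gives $\Pr[|H|<h]\to0$.

\emph{(Privacy)} Since $\tr\Sigma_\Pi=O(m)$, the approximation error in the proposition is $O(\log^2m/m)$, which tends to zero. So Lemma~\ref{lem:limit} gives a private noise $\mu_*$. It is almost surely infinitely divisible, because the infinitely divisible distributions form a closed set.

\emph{(Accuracy)} We have $\E YY^\top\preceq\Sigma_\Pi/(m-1)\to\Sigma$. Hence $\E\Cov(\mu_*)\preceq\E Y_*Y_*^\top\preceq\Sigma$.

Finally, suppose that $\liminf(h/n)\OPT(n,h)$ is finite. Take nearly optimal protocols along a subsequence that attains it, and pass to a further subsequence on which $(h/n)\Sigma_\Pi$ converges. Then $\Vid\le\tr\Sigma\le\liminf(h/n)\OPT(n,h)$. Proposition~\ref{prop:upper} gives the reverse inequality.
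\end{proof}

\section{Every honest minority}\label{sec:rigid}

For the rest of the paper the privacy notion is $\eps$-DP with $\eps>0$. We now keep the honest fraction fixed.

\begin{theorem}\label{thm:rigid}
Let $n\to\infty$ with $h/n\to\gamma\in(0,1/2)$. Then $\liminf(h/n)\OPT(n,h)\ge\Vc$. Suppose that exactly one centered $\eps$-DP distribution $\nu$ has variance $\Vc$. Then equality holds if and only if $\nu$ is infinitely divisible.
\end{theorem}

\begin{proof}
Put $p=(h+h^{2/3})/n$ and $r=p/(1-p)$. For large $n$, $r$ is bounded away from $0$ and $1$. Let $(H,H')$ be disjoint $p$-biased sets, drawn independently across coordinates. The correlation of their indicators is $-r$, and $\Pr[|H|<h]\to0$. Consider $h$-private protocols for which $R$ stays bounded.

\emph{(A spectral bound)} Let $w_k$ be the expected squared norm of the degree-$k$ part of $H\mapsto Z_H$. Put $w=\sum_{k\ge2}w_k$ and $v=\E|Z_H|^2=w_0+w_1+w$. By Lemma~\ref{lem:cut} and \eqref{eq:damp},
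\[
0=\E\langle Z_H,Z_{H'}\rangle=\sum_k(-r)^kw_k\ge w_0-rw_1-r^2w .
\]
This rearranges to $w_0\le p\,(v-(1-r)w)$. Lemma~\ref{lem:increments} gives $v=\E\langle\Av Z_H,Z_{[n]}\rangle\le\sqrt{w_0}\,R$. Combining the two,
\begin{equation}\label{eq:kneser}
pR^2\ge v+(1-r)w .
\end{equation}
Let $\pi_H$ be the conditional law of $Z_H$ given $\cF_H$. Apply Lemma~\ref{lem:limit} with $\mu=\mu_H=\pi_H$ and $Y=U_H=Z_H$. By Lemma~\ref{lem:coin}, every limit $\mu_*$ is almost surely $\eps$-DP. Hence $\liminf v\ge\Vc$, and \eqref{eq:kneser} proves the first claim.

If $\nu$ is infinitely divisible, equality follows from Proposition~\ref{prop:upper}. Conversely, suppose that equality holds, and pass to a sequence of protocols with $pR^2\to\Vc$. Then $v\to\Vc$ and $w\to0$. Every limit $\mu_*$ satisfies $\E\int|y|^2d\mu_*\le\Vc$, so $\mu_*=\nu$ almost surely by uniqueness. Thus $\pi_H\to\nu$ in probability. Also $Z_H\to\nu$ in law with convergence of second moments, so $|Z_H|^2$ is uniformly integrable.

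\emph{(Linearity)} Write the part of $Z_H$ of degree at most one as
\[
\ell_H=c+L_H,\qquad L_H=\sum_i\zeta_i(\one_{i\in H}-p).
\]
Define $c_H=\Av[Z_{H'}\mid H]$ and $\zeta_i^H=\Av[D_iZ(H')\mid H]$. By Lemma~\ref{lem:cut}, $c_H$ is $\cF_H$-measurable, and so is $\zeta_i^H$ for $i\notin H$. Since $w\to0$ and $r$ stays away from $1$, Lemma~\ref{lem:fourier} gives
\begin{equation}\label{eq:approx}
\E|Z_H-\ell_H|^2\to0,\qquad\E|Z_H-c_H-(1+r)L_H|^2\to0,\qquad\E\sum_i|\zeta_i^H-\zeta_i|^2\to0 .
\end{equation}
Moreover $\sum_i|\zeta_i|^2$ is uniformly integrable, because $p(1-p)\sum_i|\zeta_i|^2\le\Av|Z_H|^2$.

\emph{(A differential equation for $\hat\nu$)} Fix $t\in\R^d$. Put $\phi(y)=e^{\im\langle t,y\rangle}$ and $g(z)=z(\phi(z)-1)$, and define
\[
G=r\sum_{i\notin H}g(\zeta_i),\qquad G^H=r\sum_{i\notin H}g(\zeta_i^H).
\]
We have $|g(z)-g(z')|\le|t|(|z|+|z'|)|z-z'|$. So $G$ is uniformly integrable, and $\E|G-G^H|\to0$ by \eqref{eq:approx} and Cauchy--Schwarz. Averaging over one coordinate of $H$ at a time gives the exact identity
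\[
(1+r)\Av[L_H\phi(\ell_H)]=p\sum_i\zeta_i\Av\big[\phi(\ell_{H\cup\{i\}})-\phi(\ell_{H\setminus\{i\}})\big]=\Av[\phi(\ell_H)G].
\]
With \eqref{eq:approx}, and then conditioning on $H$ and $\cF_H$, we get
\[
\E[(Z_H-c_H)\phi(Z_H)]=\E[\phi(Z_H)G^H]+o(1)=\E[\hat\pi_H(t)G^H]+o(1)=\hat\nu(t)\,\E G+o(1).
\]
The term with $c_H$ tends to zero. Indeed $\E[c_H\phi(Z_H)]=\E[c_H\hat\pi_H(t)]$, and $c_H$ is centered and bounded in $L^2$. Also $\E[Z_H\phi(Z_H)]\to-\im\nabla\hat\nu(t)$. Finally, $\E G=-\im\nabla\psi_n(t)$ for
\[
\psi_n(t)=p\,\E\sum_i\big(e^{\im\langle t,\zeta_i\rangle}-1-\im\langle t,\zeta_i\rangle\big).
\]
Therefore $\nabla\hat\nu-\hat\nu\nabla\psi_n\to0$ pointwise. The functions $\psi_n$ and $\nabla\psi_n$ are bounded on compact sets, uniformly in $n$. Integrating the gradient of $\hat\nu e^{-\psi_n}$ along the segment from $0$ to $t$ gives $\hat\nu(t)e^{-\psi_n(t)}\to1$, so $e^{\psi_n}\to\hat\nu$. Each $e^{\psi_n}$ is the characteristic function of a shifted compound Poisson distribution. Hence $\nu$ is infinitely divisible.
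\end{proof}

\section{Real summation}\label{sec:real}

Let $\cX=[0,1]$ and $b=e^{-\eps}$. Geng and Viswanath \cite{GV16} proved that $\Vc$ is attained by a \emph{staircase} distribution. Its density is proportional to $\sum_{k\ge0}b^k\one_{|y|\le k+\theta}$ for some $\theta\in(0,1]$. They also showed that $\Vc\sim2^{-2/3}e^{-2\eps/3}$ as $\eps\to\infty$. We need two more facts, proved in Appendix~\ref{app:stair}. Here $\mathrm{len}$ is Lebesgue measure.

\begin{lemma}\label{lem:stair}
Every $\eps$-DP distribution has a bounded density $f$, and $\mathrm{len}\{f>b\lambda\}\ge\mathrm{len}\{f>\lambda\}+2$ for $0<\lambda<\|f\|_\infty$. The staircase is the only centered $\eps$-DP distribution with variance $\Vc$.
\end{lemma}

\begin{theorem}\label{thm:real}
Let $\cX=[0,1]$, and let $h\to\infty$ with $h/n\to\gamma\in[0,1/2)$.
\begin{enumerate}
\item For every $\eps>0$, we have $\liminf(h/n)\OPT(n,h)>\Vc$.
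\item If $\gamma=0$ and $\eps$ is sufficiently large, then $1.05\,\Vc\le\lim(h/n)\OPT(n,h)\le1.25\,\Vc$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(Part 1)} The characteristic function of the staircase is a positive multiple of
\[
\frac1t\sum_{k\ge0}b^k\sin((k+\theta)t)=\frac1t\,\mathrm{Im}\,\frac{e^{\im\theta t}}{1-be^{\im t}} .
\]
The argument $\theta t-\arg(1-be^{\im t})$ is continuous, starts at $0$ and tends to infinity. So it equals $\pi$ at some $t>0$, and the characteristic function vanishes there. Hence the staircase is not infinitely divisible. For $\gamma>0$, apply Theorem~\ref{thm:rigid} and Lemma~\ref{lem:stair}. For $\gamma=0$, equality would give an infinitely divisible $\eps$-DP distribution with variance $\Vc$, by Theorem~\ref{thm:main} and Lemma~\ref{lem:coin}. This contradicts Lemma~\ref{lem:stair}.

\emph{(Part 2, lower bound)} By Theorem~\ref{thm:main} it suffices to bound $\Vid$. Put $s=e^{-\eps/3}$. Along a sequence $\eps\to\infty$, let $Y$ be centered, infinitely divisible and $\eps$-DP, with density $f$ and variance $O(s^2)$. Put $M_\eps=s\|f\|_\infty$.

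For $\lambda<\|f\|_\infty$, the set $\{f>b\lambda\}$ has length at least $2$. So the integral of $y^2$ over it is at least $2/3$, of which $o(1)$ comes from $|y|\le\sqrt s$. Since $b\|f\|_\infty=s^2M_\eps$,
\[
\Var(Y)/s^2\ge\E\big[(Y/s)^2;\ |Y/s|\le s^{-1/2}\big]+(2/3-o(1))M_\eps .
\]
Pass to a subsequence on which $M_\eps\to M$ and $Y/s$ converges in law. The limit is infinitely divisible, has density at most $M$, and has some finite variance $\sigma^2$. By Fatou's lemma and the AM--GM inequality,
\[
\liminf\Var(Y)/\Vc\ge2^{2/3}(\sigma^2+2M/3)\ge(12\sigma^2M^2)^{1/3}.
\]
Lemma~\ref{lem:peak} in Appendix~\ref{app:peak} shows that $12\sigma^2M^2\ge1.18$, and $1.18>1.05^3$.

\emph{(Part 2, upper bound)} As in \cite{HM25}, we combine a narrow smooth noise with rare jumps. Let $G$ be Gaussian with standard deviation $\sigma=(e^{-\eps}/(3\sqrt{2\pi}))^{1/3}$, and put $\eta=\sqrt\sigma$. Let $J_1,J_2,\dots$ be uniform on $[-1-\eta,1+\eta]$. Let $K$ be geometric, with
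\[
\Pr[K=k]=(1-p)p^k,\qquad p=\frac{(2+2\eta)e^{-\eps}}{\sqrt{2\pi}\,\sigma\Pr[|G|\le\eta]}\sim6\sigma^2 .
\]
With all these variables independent, $Y=G+J_1+\dots+J_K$ is infinitely divisible. Let $f_k$ be its density given $K=k$. For $|y-y'|\le1$,
\[
f_1(y')\ge\frac{\Pr[|G-y|\le\eta]}{2+2\eta}\ge\frac{e^{-y^2/(2\sigma^2)}\Pr[|G|\le\eta]}{2+2\eta}=\frac{f_0(y)}{e^\eps p}.
\]
Convolving with the jumps gives $p^kf_k(y)\le e^\eps p^{k+1}f_{k+1}(y')$ for all $k$. Summing over $k$ shows that $Y$ is $\eps$-DP. Its variance is $\sigma^2+\frac p{1-p}\cdot\frac{(1+\eta)^2}3\sim3\sigma^2\sim(6/\pi)^{1/3}\Vc$, and $(6/\pi)^{1/3}<1.25$.
\end{proof}

\section{An unbounded gap for vector sums}\label{sec:vector}

Let $d\ge2$, $\cX=\{0,\dots,d\}^d$ and $\mathcal S=\cX-\cX=\{-d,\dots,d\}^d$. Define $\eps=\Theta(d\log d)$ by
\begin{equation}\label{eq:epsd}
e^\eps=\frac1d\sum_{s\in\mathcal S}|s|^2=(2d+1)^d\,\frac{d(d+1)}3 .
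\end{equation}
In this example a curator gains a lot by always perturbing exactly one random coordinate. Infinitely divisible noise of small variance stays near a single point too often to do the same.

\begin{theorem}\label{thm:vector}
For this domain and this $\eps$, the following hold.
\begin{enumerate}
\item $\Vc\le19$.
\item If $h\to\infty$ and $h/n\to0$, then $\lim(h/n)\OPT(n,h)=\Omega(\log d)$.
\item If $h/n\to\gamma\in(0,1/2)$, then $\liminf_{n\to\infty}\OPT(n,h)$ tends to infinity with $d$.
\end{enumerate}
\end{theorem}

For part 3 we need a fact about set families. A family is \emph{intersecting} if no two of its members are disjoint. The \emph{defect} of a family of $k$-subsets of $[n]$ is the probability that both sets of a uniformly random disjoint pair of $k$-subsets belong to it.

Friedgut and Regev \cite{FR18} proved the following. For every $\alpha<1/2$ and $\eta>0$ there is $\tau>0$ such that, for large $n$, every family of $\alpha n$-subsets with defect at most $\tau$ becomes intersecting after removing at most $\eta\binom n{\alpha n}$ members.

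\begin{lemma}\label{lem:kleitman}
For every $\alpha\in(0,1/2)$ and integer $k\ge1$ there is $\tau_0>0$ with the following property. For large $n$ with $\alpha n$ an integer, any $k$ families of $\alpha n$-subsets with defect at most $\tau_0$ leave at least a $2^{-k-1}$ fraction of the $\alpha n$-subsets uncovered.
\end{lemma}
\begin{proof}
Make the families intersecting, using $\eta=2^{-k-2}/k$. For each of them, the subsets of $[n]$ that contain none of its members form a down-closed family. This family contains at least one set from each complementary pair. By Kleitman's lemma \cite{Kle66}, down-closed families are positively correlated. So the intersection of these $k$ families contains at least $2^{n-k}$ sets.

The density of a down-closed family among $j$-subsets is nonincreasing in $j$, and all but a $o(1)$ fraction of subsets have size at least $\alpha n$. So the intersection has density at least $2^{-k}-o(1)$ among $\alpha n$-subsets. The removed members account for at most $2^{-k-2}$ of this.
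\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
\emph{(Part 1)} For $y\in\Z^d$, let $k(y)$ be the least $k$ such that $y$ is a standard basis vector plus $k$ elements of $\mathcal S$. The distribution proportional to $e^{-\eps k(y)}$ is $\eps$-DP, and its normalizing constant is at least $d$. The points with $k(y)=0$ contribute at most $1$ to the second moment.

For $k\ge1$ there are at most $(2kd+2)^d\le2k^d(2d+1)^d$ points with $k(y)=k$, each with $|y|^2\le k^2d(d+1)^2$. By \eqref{eq:epsd} they contribute at most $9k^{d+2}e^{-(k-1)\eps}$. This is at most $9\cdot2^{-(k-1)}$, because $k\le2^{k-1}$ and $e^\eps\ge2^{d+3}$. The total is at most $19$.

\emph{(Part 2)} Let $\nu$ be centered, infinitely divisible and $\eps$-DP, with variance $K$. Fix a symmetric real random variable with finite variance $C_0$ whose characteristic function $\chi$ vanishes outside $(-1/2,1/2)$. The normalized autocorrelation of a smooth bump is such a function. Let $\Theta\in\R^d$ have i.i.d.\ coordinates with this law, and let $Y,Y'\sim\nu$ be independent. By \eqref{eq:lk} and Jensen's inequality,
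\[
\Pr\big[\|Y-Y'\|_\infty<\tfrac12\big]\ge\E\prod_l\chi(Y_l-Y'_l)=\E|\hat\nu(\Theta)|^2\ge\E e^{-\Theta^\top\Cov(\nu)\Theta}\ge e^{-C_0K}.
\]
So some open unit cube $Q$ has $\nu(Q)\ge e^{-C_0K}$. The cubes $Q+s$ for $s\in\mathcal S$ are disjoint. By privacy, the symmetry of $\mathcal S$ and \eqref{eq:epsd},
\[
K\ge e^{-\eps}\int_Q\sum_{s\in\mathcal S}|y+s|^2\,d\nu\ge d\,e^{-C_0K}.
\]
Hence $K\ge(\log d)/(C_0+1)$. Now apply Theorem~\ref{thm:main}.

\emph{(Part 3)} Let $K\ge1$ be an integer, and suppose that $h$-private protocols with MSE at most $K/4$ exist for infinitely many $n$. We bound $d$ in terms of $K$ and $\gamma$. After rounding the output, $W=\widehat S-S$ lies in $\Z^d$ and $\E|W|^2\le K$.

Fix a rational $\alpha\in(\gamma,1/2)$, and let $n'\le n$ be the largest integer for which $\alpha n'$ is an integer. Below, $H$ ranges over the $\alpha n'$-subsets of $[n']$, so $|H|\ge h$ for large $n$. Take $\tau_0<1$ from Lemma~\ref{lem:kleitman} with $k=4K$, and put $\tau=\tau_0/(8K)$.

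For a coordinate $l\in[d]$, let $B_{H,l}$ be the following event: the conditional law of $(S_H)_l$ given $\cF_H$ has an atom of mass at least $1-\tau$, and $(S_H)_l$ is not that atom. Its probability given $\cF_H$ is at most $\tau$. It is also at most twice the conditional variance of $(S_H)_l$, because an integer variable that misses its mode with probability $x\le1/2$ has variance at least $x(1-x)$. If $H'$ is disjoint from $H$, then $B_{H,l}\in\cF_{H'}$ by Lemma~\ref{lem:cut}. Therefore
\[
\sum_l\Pr[B_{H,l}\cap B_{H',l}]\le\tau\sum_l\Pr[B_{H,l}]\le2\tau\,\E|Z_H|^2\le2K\tau .
\]
By Markov's inequality, with probability at least $1/2$ the execution has $|W|^2\le4K$ and every family $\{H:B_{H,l}\text{ occurs}\}$ has defect at most $\tau_0$. Apply Lemma~\ref{lem:kleitman} to the at most $4K$ families with $W_l\ne0$, and then average over $H$. For some fixed $H$, with probability at least $2c:=2^{-4K-2}$, we have $|W|^2\le4K$ and no $B_{H,l}$ with $W_l\ne0$ occurs.

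Let $I=\{l:\Pr[W_l\ne0\mid\cF_H]>\tau\}$, so that $\E|I|\le K/\tau$. The vector $W$ is an error for $H$. So if $l\notin I$ and $W_l\ne0$, then $B_{H,l}$ occurs. Hence with probability at least $c$,
\[
|W|^2\le4K,\qquad\supp W\subseteq I,\qquad|I|\le K/(\tau c).
\]
These conditions place $W$ in an $\cF_H$-measurable list whose length depends only on $K$ and $\gamma$. Taking the best position in the list gives an $\cF_H$-measurable $\lambda\in\Z^d$ with $|\lambda|^2\le4K$ and $\Pr[W=\lambda]\ge c'$. Here $c'>0$ does not depend on $d$ or $n$.

Now $U=W-\lambda$ is an error for $H$. For $s=a-b\in\mathcal S$, apply Lemma~\ref{lem:transfer} to the bounded function $(\lambda,y)\mapsto|\lambda+s|^2\one_{y=a}$. As $n\to\infty$ it gives
\[
\E\big[|\lambda+s|^2\one_{U=0}\big]\le e^\eps\,\E\big[|W|^2\one_{U=s}\big]+o(1).
\]
Summing over $s\in\mathcal S$ and using \eqref{eq:epsd} yields $c'd\le K$.
\end{proof}

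\section{Conclusion}

When a small fraction of many parties is honest and privacy is information-theoretic, one secure sum with infinitely divisible noise attains the optimal leading term of the MSE. Designing a protocol in this regime therefore reduces to designing a distribution, and every lower bound for infinitely divisible noise is a lower bound for all protocols. Under pure DP, a real cost of divisibility remains at every honest fraction below one half.

\subsection{Open questions}

\begin{itemize}
\item Under pure DP, does $(h/n)\OPT(n,h)\to\Vid$ hold for every fixed honest fraction $\gamma<1/2$? Theorems~\ref{thm:rigid} and~\ref{thm:vector} are consistent with this, but we prove it in general only for $\gamma=0$.
\item How fast is the convergence in Theorem~\ref{thm:main}? Proposition~\ref{prop:extract} is quantitative and dimension-free, but Lemma~\ref{lem:limit} uses compactness.
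\item What is the exact asymptotic value of $\Vid/\Vc$ for real inputs as $\eps\to\infty$?
\end{itemize}

\appendix
\section{Appendix}

\subsection{Deferred proof of Lemma~\ref{lem:stair}}\label{app:stair}

\begin{proof}
Averaging $\nu(E)\le e^\eps\nu(E+s)$ over $s\in[-1,1]$ gives $\nu(E)\le e^\eps\,\mathrm{len}(E)/2$. So $\nu$ has a bounded density $f$. By Fubini's theorem, almost every $y$ satisfies $f(y')\ge bf(y)$ for almost every $y'\in[y-1,y+1]$. Let $E$ be the set of such $y$ with $f(y)>\lambda$. The open set $E+(-1,1)$ is a countable union of intervals of radius one centered in $E$. So it lies in $\{f>b\lambda\}$ up to a null set. Its length is at least $\mathrm{len}(E)+2$, which proves the first claim.

Consider the convex set of sequences with $\ell_0\ge0$, $\ell_{k+1}\ge\ell_k+2$ and $\sum_kb^k\ell_k^3<\infty$. On it define
\[
\Phi((\ell_k)_k)=\sum_{k\ge0}b^k\big(\ell_k^3/12-\Vc\,\ell_k\big).
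\]
For each such sequence, $\sum_kb^k\one_{|y|\le\ell_k/2}$ is a multiple of an $\eps$-DP density. Hence $\Phi\ge0$. Since $\Phi$ is strictly convex, its only zero is the staircase sequence $\ell_k=2(k+\theta)$.

Let $f$ be a centered $\eps$-DP density with variance $\Vc$. Put $M=\|f\|_\infty$ and $\ell(\lambda)=\mathrm{len}\{f>\lambda\}$. Among sets of a given length, the centered interval uniquely minimizes the integral of $y^2$, up to null sets. Therefore
\[
0=\int(y^2-\Vc)f(y)\,dy\ge\int_0^M\big(\ell(\lambda)^3/12-\Vc\,\ell(\lambda)\big)\,d\lambda=\int_{bM}^M\Phi\big((\ell(b^k\lambda))_k\big)\,d\lambda\ge0 .
\]
Equality holds throughout. So almost every level set is a centered interval, and $\ell(b^k\lambda)=2(k+\theta)$ for all $k$ and almost every $\lambda\in(bM,M)$. Thus $f$ is the staircase density.
\end{proof}

\subsection{The peak of an infinitely divisible density}\label{app:peak}

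The uniform distribution has $12\sigma^2M^2=1$. Infinitely divisible distributions stay away from this value, whether or not they are symmetric.

\begin{lemma}\label{lem:peak}
If an infinitely divisible distribution on $\R$ has finite variance $\sigma^2$ and density at most $M$, then $12\sigma^2M^2\ge1.18$.
\end{lemma}
\begin{proof}
Shift and rescale to obtain a centered variable $Y$ with variance $2$ and density at most $M'=\sigma M/\sqrt2$. By \eqref{eq:lk}, $\E e^{\im Y}=e^{a+\im c}$ with $a^2+c^2\le1$. For $0\le c<1$ we have $\tan c\le c/\sqrt{1-c^2}$, because $\sin c\le c$. Integrating gives $\log\cos c\ge\sqrt{1-c^2}-1$ on $[-1,1]$. Hence $\E\cos Y=e^a\cos c\ge1/e$.

Put $y_0=2\pi/3$ and $g(y)=\cos y+\frac12+\frac{y_0^2-y^2}{20}$. This even function is nonnegative on $[-y_0,y_0]$. It is nonpositive for $y\ge y_0$, as we check in three ranges.
\begin{itemize}
\item On $[y_0,4\pi/3]$ we have $\cos y\le-1/2$.
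\item On $[4\pi/3,3\pi/2]$ we have $\cos y\le0$ and $(y^2-y_0^2)/20>1/2$.
\item For $y\ge3\pi/2$ we have $\cos y\le y/2-2$. This follows from the tangent at $11\pi/6$ on the concave arc $[3\pi/2,5\pi/2]$, and it is trivial for $y\ge6$. Then $g(y)\le-(y-5)^2/20-0.03$.
\end{itemize}
Therefore
\[
0.987\le\frac1e+\frac12+\frac{y_0^2-2}{20}\le\E g(Y)\le M'\int_{-y_0}^{y_0}g=M'\Big(\sqrt3+y_0+\frac{y_0^3}{15}\Big)\le4.44\,M' .
\]
So $M'\ge0.222$, and $12\sigma^2M^2=24M'^2\ge1.18$.
\end{proof}

\end{document}
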